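\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{How much a concentration inequality gains when its a priori knowledge is confirmed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kato's inequality bounds the difference between a sum of conditional expectations and the sum of the observed values with the help of a guess that need not be true.
We determine how much can be gained if the joint law of the observed values is known with certainty while the filtration remains arbitrary.
Consider variables in $[0,1]$, any finitely supported law, and any bound that fails with probability at most $\alpha$ under that law.
If we discard a suitable set of data of probability at most $\beta>\alpha$ and raise the bound by $t$, it fails with probability at most $\alpha/\beta+(1-\alpha/\beta)e^{-t}$ under every law.
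This price is exactly optimal when two sums are bounded simultaneously, and optimal within a factor of two for one sum.
Every finitely supported law also has a least favourable filtration.
Its posterior quantiles, raised by $\log(e/\alpha)$ and used outside a set of probability $\beta$, fail with probability $O(\alpha\log(2/\beta))$ under every law, and this order is optimal.
Finally, for independent and identically distributed data, we construct filtrations in which the exceedance of a given level is asymptotically independent of all the data.
It follows that, for typical Bernoulli data, fixed $\alpha$ and large samples, Kato's coefficient $\sqrt{2\log(1/\alpha)}$ can be lowered to the two-sided normal quantile and no further, even with confirmed knowledge.
\end{abstract}

\end{frontmatter}

\section{Introduction}
When bounded random variables are observed one after another, their sum is usually close to the sum of their conditional expectations.
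The conditioning may include information that the observer never sees.
Finite-key analyses of quantum key distribution, for example, use inequalities that hold whatever this information is~\cite{CNA21,MKK25}.

The Azuma--Hoeffding inequality~\cite{A67,H63} has this property, but it is loose for biased variables.
Kato~\cite{K20} improved it by letting the boundary value depend on the observed sum and on a guess of the bias.
A correct guess makes the boundary small, and a wrong guess does not affect its validity.
He contrasted this use of \emph{unconfirmed} knowledge with inequalities that rest on statistical premises, and he asked whether a better boundary function exists.

Work since then has gone in two directions.
The first allows richer guesses: the empirical Bernstein inequality of Howard et al.~\cite{HRMS21} accepts any sequence of predictions.
The second identifies the worst case: Storopoli~\cite{S26} found exact tail probabilities, over unrestricted horizons, for boundaries that depend on the observed count.
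Neither direction tells us what is lost because the knowledge is unconfirmed.
A worst case over all laws may come from a process very unlike the one we expect, and a statistical premise would exclude that process.

In this paper, we measure this loss against the strongest premise that can be placed on the observed values, namely that their joint law is known exactly.
The boundary may depend on the whole observed sequence, and the filtration is arbitrary, as in~\cite{K20}.
For every finitely supported law, we show that any inequality valid under this premise can be turned into one without statistical premises.
The price depends neither on the law nor on the number of variables, and examples show that it cannot be reduced in general.
We also obtain, for each such law, a single nearly optimal inequality together with a filtration that certifies its optimality at every data sequence.
For independent and identically distributed (i.i.d.) data at a fixed confidence level, we find the optimal boundary to leading order.

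Section~2 states the results, and Section~3 describes the three ideas behind them.
Section~4 contains the proofs.
Section~5 compares the results with Kato's inequality and other earlier work, and Section~6 lists what remains open.

\section{Main results}
A \emph{model} is a probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ and adapted variables $X_1,\dots,X_n\in[0,1]^d$.
The $\sigma$-algebra $\mathcal F_0$ need not be trivial.
The \emph{law} of the model is the law of $X=(X_1,\dots,X_n)$. We put
\begin{equation}
D:=\sum_{m=1}^n\bigl(E(X_m|\mathcal F_{m-1})-X_m\bigr),\qquad Z:=h(X,D),
\end{equation}
where $h$ is a fixed measurable real function with $|h(x,y)-h(x,y')|\le\|y-y'\|_\infty$.
Kato's setting is $d=1$ and $Z=\pm D$.
Simultaneous bounds $D^{(j)}\le U_j(X)$ on the coordinates of $D$ are covered by $Z=\max_j(D^{(j)}-U_j(X))$.

We say that a boundary function $U$ has \emph{level $\alpha$ under $Q$} if $P(Z>U(X))\le\alpha$ in every model with law $Q$.
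This is an inequality with confirmed knowledge.
The first theorem removes the confirmation.

\begin{theorem}
\label{th:conv}
Let $Q$ have finite support $\mathcal S$, let $0<\alpha<\beta<1$, and let $U$ have level $\alpha$ under $Q$.
There is a set $G\subseteq\mathcal S$ with $Q(G)\ge1-\beta$ such that, in every model, whatever its law, and for every $t\ge0$,
\begin{equation}
P\bigl(X\in G,\ Z>U(X)+t\bigr)\le\frac\alpha\beta+\Bigl(1-\frac\alpha\beta\Bigr)e^{-t}.
\label{eq:conv}
\end{equation}
\end{theorem}

The condition $X\in G$ can be checked from the data.
The law $Q$ now serves only as a guess: if it is right, the check succeeds with probability at least $1-\beta$.
Knowledge that specifies a convex class of laws can be treated too.

\begin{corollary}
\label{col:convex}
Let $\mathcal Q$ be a convex set of laws on a finite set $\mathcal S$, let $0<\alpha<\beta<1/2$, and let $U$ have level $\alpha$ under every $Q\in\mathcal Q$.
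There is one set $G\subseteq\mathcal S$ with $Q(G)\ge1-2\beta$ for all $Q\in\mathcal Q$ for which (\ref{eq:conv}) holds with its right side doubled.
\end{corollary}

Convexity cannot be dropped.
For $Z=D$, the boundary $U=0$ has level $0$ under each point mass on $\{0,1\}^n$.
The set $G$ would have to contain every binary sequence, but $P(D>t)\to1/2$ for fair coin tosses as $n\to\infty$.

Theorem~\ref{th:conv} starts from a given inequality.
The next theorem starts from the law alone, and produces a lower bound together with an inequality that nearly attains it.

\begin{theorem}
\label{th:lf}
Let $Q$ have finite support $\mathcal S$ and let $0<\alpha\le1/6$.
There are a function $U:\mathcal S\to\mathbb R$ and a model $P_*$ with law $Q$ such that
\begin{equation}
P_*\bigl(Z\ge U(x)\,\big|\,X=x\bigr)\ge\alpha\qquad\text{for every }x\in\mathcal S.
\label{eq:post}
\end{equation}
Moreover, for every integer $J\ge1$ there is a set $G_J\subseteq\mathcal S$ with $Q(G_J)\ge1-2^{1-J}$ such that, in every model, whatever its law,
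\begin{equation}
P\bigl(X\in G_J,\ Z>U(X)+\log(e/\alpha)\bigr)\le6J\alpha.
\label{eq:lf}
\end{equation}
\end{theorem}

We call the filtration of $P_*$ least favourable.
By (\ref{eq:post}), an observer who knows the model $P_*$ completely, and has seen $X$, still assigns probability at least $\alpha$ to $Z\ge U(X)$.
By (\ref{eq:lf}), an observer who is sure of nothing can guarantee almost the same bound.

\begin{corollary}
\label{col:best}
In Theorem~\ref{th:lf}, let $d=1$ and $Z=D$.
Put $\hat U:=U+\log(e/\alpha)$ on $G_J$ and $\hat U:=\sqrt{(n/2)\log(1/\alpha)}$ elsewhere.
Then $P(D>\hat U(X))\le(6J+1)\alpha$ in every model.
Every $U'$ that has level $\alpha'$ under $Q$ satisfies
\begin{equation}
Q\bigl(\hat U\le U'+\log(e/\alpha)\bigr)\ge1-2^{1-J}-\alpha'/\alpha .
\end{equation}
\end{corollary}

The first claim follows from (\ref{eq:lf}) and the Azuma--Hoeffding inequality.
For the second, (\ref{eq:post}) gives $\alpha'\ge P_*(D>U'(X))\ge\alpha\,Q(U'<U)$.

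For i.i.d.\ data, we can write down an unfavourable filtration explicitly.
Let $T(z)$ be the probability that a standard normal variable exceeds $z$ in absolute value, and define $z_\alpha$ by $T(z_\alpha)=\alpha$.

\begin{theorem}
\label{th:hide}
Let $d=1$, let $\rho$ be any law on $[0,1]$ with mean $p$ and variance $\sigma^2>0$, and let $z>0$.
There are models with laws $\rho^{\otimes n}$ in which, as $n\to\infty$,
\begin{equation}
E\,\bigl|P(D>z\sigma\sqrt n\,|\,X)-T(z)\bigr|\to0 .
\label{eq:hide}
\end{equation}
\end{theorem}

\begin{corollary}
\label{col:iid}
Fix $\rho$ and $z$ as above, and fix $0<\alpha<1$.

(a) If $U_n$ has level $\alpha$ under $\rho^{\otimes n}$ for $Z=D$, then
\begin{equation}
\limsup_{n\to\infty}\rho^{\otimes n}\bigl(U_n\le z\sigma\sqrt n\bigr)\le\alpha/T(z).
\end{equation}
In particular, this probability cannot tend to $1$ if $z<z_\alpha$.

(b) If $z>z_\alpha$, there are sets $G^{(n)}$ with $\rho^{\otimes n}(G^{(n)})\to1$ such that, for large $n$, every model satisfies $P(X\in G^{(n)},\,D>z\sigma\sqrt n)\le\alpha$.
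\end{corollary}

Thus the best typical boundary is $(z_\alpha+o(1))\sigma\sqrt n$, whether the knowledge is confirmed or not.
Part (a) is not a consequence of the central limit theorem for $\sum X_m$.
In the natural filtration we have $D=np-\sum X_m$, and a data-dependent boundary can equal $D$ exactly.

The last theorem shows that the losses in Theorems~\ref{th:conv} and~\ref{th:lf} are necessary.

\begin{theorem}
\label{th:sharp}
(a) Let $0<\alpha<\beta<1$, $t\ge0$ and $\eta>0$.
For $d=2$ there are $n$, a law $Q$ of independent binary variables, a constant $w$, and a boundary $U$ of level $\alpha$ under $Q$ for $Z=\max(D^{(1)}-w,D^{(2)})$, with the following property.
For every $G$ with $Q(G)\ge1-\beta$, some model satisfies
\begin{equation}
P\bigl(X\in G,\ Z>U(X)+t\bigr)\ge\frac\alpha\beta+\Bigl(1-\frac\alpha\beta\Bigr)e^{-t}-\eta .
\label{eq:sharp}
\end{equation}
For $d=1$ and $Z=D$, the same holds with $\max(\alpha/\beta,e^{-t})-\eta$ on the right.

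(b) Let $d=1$, $Z=D$, $t\ge0$ and $\alpha>0$, and let $J$ be an integer with $4\le J\le1/\alpha$.
There are $n$ and a law $Q$ on $\{0,1\}^n$ with the following property.
If $U$ satisfies (\ref{eq:post}) for some model with law $Q$, and if $Q(G)\ge1-2^{1-J}$, then some model satisfies
\begin{equation}
P\bigl(X\in G,\ D>U(X)+t\bigr)\ge(J-3)\alpha/30 .
\end{equation}
\end{theorem}

\section{Key ideas}

\subsection{The first key}
A model whose law is not $Q$ can be hidden inside a model whose law is $Q$.
We run it with a small probability, and otherwise we run deterministic sequences that restore the law.
The choice is recorded in $\mathcal F_0$.
Hence the premise acts only as a capacity $Q(x)$ at each sequence $x$.

We pack harmful models into these capacities until no more fit.
Since the inequality holds under $Q$, little mass can be packed, so the saturated sequences have small probability.
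The other sequences carry no harmful model.
This is the saturation argument familiar from network flows~\cite{FF56}.
For Theorem~\ref{th:lf}, we attach a price to each capacity and let the prices and the boundary adjust together, as in proofs of market equilibrium~\cite{AD54}.

\subsection{The second key}
The first key controls models that stay inside a set of sequences, but a general model may leave it.
Risking an exit with conditional probability $r$ moves the conditional expectation by at most $r$.
It also multiplies the probability of staying by $1-r\le e^{-r}$.
A total gain of $t$ therefore costs a factor $e^{-t}$, whatever the set is.

\subsection{The third key}
A lower bound for data-dependent boundaries needs a deviation that cannot be read from the data.
Suppose that the filtration knows in advance the sum of the variables in a window.
The deviation over that window is then a linear form in the data, with almost full variance and with coefficients that sum to zero.
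This is a discrete version of the Brownian bridge enlargement studied in~\cite{JY90}.
We shift the windows at random.
The variance is unchanged, but for an observer who does not know the shifts, the coefficients average out.

\section{Proofs of the theorems}
A model is \emph{carried by} a set $A$ if $X\in A$ almost surely.
We use three operations on models.

\emph{Mixing.} Choose one of finitely many models at random and put the choice in $\mathcal F_0$.
The law of $(X,D)$ is the corresponding mixture.

\emph{Completing.} Suppose that a model carried by $\mathcal S$ and a number $c\ge0$ satisfy $cP(X=x)\le Q(x)$ for all $x$.
Mix this model, with weight $c$, and the deterministic models $X\equiv x$, with weights $Q(x)-cP(X=x)$.
The result has law $Q$.

\emph{Freezing.} For a stopping time $\tau$, enlarge each $\mathcal F_m$ by the variable $X\one\{\tau\le m\}$.
The law of $X$ and the terms of $D$ with $m\le\tau$ are unchanged, and the later terms vanish.

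\subsection{Models that may leave a set}

\begin{lemma}
\label{lem:exit}
Let $A$ be a finite set of sequences and let $0\le\epsilon\le1$.
Suppose that $P(Z>U(X))\le\epsilon$ in every model carried by $A$.
Then, in every model and for every $t\ge0$,
\[
P\bigl(X\in A,\ Z>U(X)+t\bigr)\le\epsilon+(1-\epsilon)e^{-t}.
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is not empty.
Let $B_m$ be the event that $(X_1,\dots,X_m)$ is the beginning of a sequence in $A$.
Put $r_m:=P(B_m^c|\mathcal F_{m-1})$ and $R:=\sum_m r_m$.
Let $\tau$ be the first $m$ with $r_m=1$, or $n+1$ if there is none.
Then $\{\tau>m\}\in\mathcal F_{m-1}$, and $\tau>n$ almost surely on $B_n$.

Set $\ell_m:=\one_{B_m}/(1-r_m)$ for $m<\tau$ and $\ell_m:=1$ for $m\ge\tau$.
Since $E(\ell_m|\mathcal F_{m-1})=1$, the formula $d\tilde P:=\ell_1\cdots\ell_n\,dP$ defines a probability measure.
Under $\tilde P$, the string $(X_1,\dots,X_{\tau-1})$ almost surely has a continuation in $A$.
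Let $\tilde X$ agree with $X$ before $\tau$ and then follow one such continuation, fixed in advance for each string.
With the original filtration, $(\tilde P,\tilde X)$ is a model carried by $A$.
Write $\tilde Z$ for its value of $Z$.

On $\{\tau>m\}$, its conditional expectation at step $m$ is $\tilde e_m=E(X_m\ell_m|\mathcal F_{m-1})$. Hence
\[
E(X_m|\mathcal F_{m-1})-\tilde e_m=E(X_m\one_{B_m^c}|\mathcal F_{m-1})-r_m\tilde e_m\in[-r_m,r_m]^d .
\]
On $B_n\cap\{\tau>n\}$ we therefore have $\tilde X=X$, $Z\le\tilde Z+R$ and $dP=\prod_m(1-r_m)\,d\tilde P\le e^{-R}d\tilde P$.
The probability in the lemma is thus at most
\[
\tilde E\bigl(e^{-R}\one\{\tilde Z+R>U(\tilde X)+t\}\bigr)
\le\tilde P\bigl(\tilde Z>U(\tilde X)\bigr)+e^{-t}\tilde P\bigl(\tilde Z\le U(\tilde X)\bigr).
\]
The first probability on the right is at most $\epsilon$, which gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:conv} and Corollary~\ref{col:convex}}
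Put $\epsilon:=\alpha/\beta$.
To a model carried by $\mathcal S$ and a number $c\ge0$, associate the pair $(\lambda,\phi)\in\mathbb R^{\mathcal S}\times\mathbb R$ given by
\[
\lambda(x):=cP(X=x),\qquad\phi:=cP(Z>U(X)).
\]
By mixing, these pairs form a convex cone. Let $\mathcal K$ be its closure, and write $|\lambda|:=\sum_x\lambda(x)$.

For a pair that comes from a model, completing shows that $\lambda\le Q$ implies $\phi\le\alpha$.
By homogeneity and continuity, every point of $\mathcal K$ satisfies
\begin{equation}
0\le\phi\le\alpha\max_{x\in\mathcal S}\frac{\lambda(x)}{Q(x)} .
\label{eq:cap}
\end{equation}
Choose $(\lambda,\phi)$ to maximize $\phi-\epsilon|\lambda|$ on the compact set $\mathcal K\cap\{\lambda\le Q\}$.
This set contains the origin, so the maximum is nonnegative.
Then (\ref{eq:cap}) gives $|\lambda|\le\alpha/\epsilon=\beta$.

Define $G:=\{x\in\mathcal S:\lambda(x)<Q(x)\}$.
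Then $Q(\mathcal S\setminus G)\le|\lambda|\le\beta$.
If a model carried by $G$ had $P(Z>U(X))>\epsilon$, adding a small multiple of its pair would preserve $\lambda\le Q$ and increase the objective.
Hence $G$ satisfies the hypothesis of Lemma~\ref{lem:exit}, and Theorem~\ref{th:conv} follows.

For the corollary, let $\mathcal A$ be the finite family of subsets of $\mathcal S$ that satisfy this hypothesis.
We have shown that $\max_{A\in\mathcal A}Q(A)\ge1-\beta$ for every $Q\in\mathcal Q$, and hence for every $Q$ in the closure of $\mathcal Q$.
By the minimax theorem, some convex combination $\psi$ of the indicators $\one_A$, $A\in\mathcal A$, has $E_Q\psi\ge1-\beta$ for all $Q\in\mathcal Q$.
Take $G:=\{\psi\ge1/2\}$.
Markov's inequality gives $Q(G)\ge1-2\beta$.
Since $\one_G\le2\psi$, Lemma~\ref{lem:exit} gives the doubled bound. \qed

\subsection{Proof of Theorem~\ref{th:lf}}
Choose an integer $B$ such that $|\lfloor Z\rfloor|\le B-1$ in all models carried by $\mathcal S$.
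Let $\mathcal M$ be the set of laws of $(X,\lfloor Z\rfloor)$ in these models.
It is a convex set of probability measures on a finite set.
Let $\mathcal C$ be the closure of $\{c\nu:0\le c\le1,\ \nu\in\mathcal M\}$, which is compact and convex. Put
\[
a:=\tfrac54\alpha,\qquad W:=3/\min_{x\in\mathcal S}Q(x),\qquad g(s):=\min(1,\max(0,s)).
\]
We look for a measure $\mu\in\mathcal C$, thresholds $u\in[-B,B]^{\mathcal S}$ and prices $\omega\in[1,W]^{\mathcal S}$.
For such a triple, define
\begin{gather*}
l(x):=\frac{\sum_k\mu(x,k)}{Q(x)},\qquad f(x):=\frac{\sum_k\mu(x,k)\,g(k-u(x))}{Q(x)},\\
\gamma(x,k):=\omega(x)\bigl(g(k-u(x))-2a\bigr).
\end{gather*}
The vector field $F:=(\gamma,\,f-a,\,l-1)$ is continuous in $y=(\mu,u,\omega)$.
Map $y$ to the point of the domain nearest to $y+F(y)$.
By Brouwer's theorem this map has a fixed point $y$, and there $\langle F(y),y'-y\rangle\le0$ for every $y'$ in the domain.
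Varying one component at a time gives three properties.
\begin{itemize}
\item[(A)] The measure $\mu$ maximizes $\langle\gamma,\mu'\rangle$ over $\mu'\in\mathcal C$.
\item[(B)] If $f(x)>a$ then $u(x)=B$. If $f(x)<a$ then $u(x)=-B$.
\item[(C)] If $l(x)>1$ then $\omega(x)=W$. If $l(x)<1$ then $\omega(x)=1$.
\end{itemize}

First, we bound the prices.
Since $u(x)=B$ forces $f(x)=0$, property (B) gives $f\le a$.
Property (C) gives $(\omega-1)(l-1)\ge0$, that is, $\omega l\ge\omega+l-1$.
Write $|\mu|=E_Ql$ for the mass of $\mu$. As $0\in\mathcal C$, property (A) yields
\begin{equation}
0\le\langle\gamma,\mu\rangle=E_Q\bigl(\omega f-2a\,\omega l\bigr)\le a\bigl(2-E_Q\omega-2|\mu|\bigr).
\end{equation}
Therefore $E_Q\omega\le2$ and, since $\omega\ge1$, also $|\mu|\le1/2$.
The first bound implies $\omega<W$, so $l\le1$ by (C).
The second implies $\mu+\nu/2\in\mathcal C$ for every $\nu\in\mathcal M$, so (A) gives
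\begin{equation}
\langle\gamma,\nu\rangle\le0\qquad\text{for every }\nu\in\mathcal M.
\label{eq:noprofit}
\end{equation}
If $f(x)<a$ for some $x$, then $u(x)=-B$, and the deterministic model $X\equiv x$ has $\langle\gamma,\nu\rangle=\omega(x)(1-2a)>0$.
This contradicts (\ref{eq:noprofit}), so $f\equiv a$.

Next, we construct $P_*$. Define $U:=\lfloor u\rfloor+1$. Then
\begin{equation}
\one\{Z\ge U(X)+1\}\le g(\lfloor Z\rfloor-u(X))\le\one\{Z\ge U(X)\}.
\label{eq:sandwich}
\end{equation}
With $u$ kept fixed, the measure $\frac9{10}\mu$ has $l<1$ and $f=\frac98\alpha>\alpha$ at every $x$.
These strict inequalities also hold for some nearby measure $c\nu$ with $\nu\in\mathcal M$.
Complete the model of $\nu$, with weight $c$, to a model $P_*$ with law $Q$.
The right inequality in (\ref{eq:sandwich}) gives (\ref{eq:post}).

Finally, put $A_j:=\{2^j\le\omega<2^{j+1}\}$ for $j\ge0$.
In a model carried by $A_j$, relations (\ref{eq:noprofit}) and (\ref{eq:sandwich}) give
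\[
2^jP(Z>U(X)+1)\le2a\,E\omega(X)\le2a\cdot2^{j+1},
\]
so $P(Z>U(X)+1)\le5\alpha$.
By Lemma~\ref{lem:exit} with $t=\log(1/\alpha)$, every model satisfies
\[
P\bigl(X\in A_j,\ Z>U(X)+\log(e/\alpha)\bigr)\le6\alpha .
\]
Summing over $j<J$ proves (\ref{eq:lf}) for $G_J:=\{\omega<2^J\}$.
Markov's inequality and $E_Q\omega\le2$ give $Q(G_J)\ge1-2^{1-J}$. \qed

\subsection{Proof of Theorem~\ref{th:hide} and Corollary~\ref{col:iid}}
Consider first a window of $b$ i.i.d.\ variables $X_1,\dots,X_b$ whose sum is known at time $0$.
By symmetry, the conditional expectation of $X_m$ is the average of $X_m,\dots,X_b$.
The deviation over the window is therefore
\begin{equation}
\sum_{i=1}^bc_iX_i,\qquad c_i:=\sum_{m=1}^i\frac1{b-m+1}-1 .
\end{equation}
It vanishes on constant sequences, so $\sum_ic_i=0$.
The martingale difference at step $m$ has variance $\sigma^2(1-1/(b-m+1))$.
Adding these variances gives $\sum_ic_i^2=b-\sum_{k=1}^b1/k$.

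Now take $b:=\lfloor n^{1/5}\rfloor$, and cut $\{1,\dots,n\}$ into $\lfloor n/b^2\rfloor$ blocks of length $b^2$ and a remainder.
For each block, draw a uniform shift $s\in\{0,\dots,b-1\}$, independently of everything else.
Place $b-1$ consecutive windows in the block, starting at its position $s+1$.
Let $\mathcal F_0$ be generated by the shifts, the window sums and the variables outside the windows.
Let $\mathcal F_m$ also contain $X_1,\dots,X_m$.

The deviation over one block is $Y=\sum_{j=1}^{b^2}C_j(s)(X_j-p)$, where $j$ is the position in the block.
Here $C_j(s)=c_i$ if $j$ is the $i$-th position of a window, and $C_j(s)=0$ if $j$ lies in no window. Thus
\[
EY=0,\qquad EY^2=\sigma^2(b-1)\sum_ic_i^2=(1+o(1))\sigma^2b^2 .
\]
Let $\bar C_j$ be the average of $C_j(s)$ over $s$.
For $b\le j\le b^2-b$, each index $i$ occurs exactly once as $s$ varies, so $\bar C_j=0$.
For the other positions, of which there are at most $2b$, each index occurs at most once, so $\bar C_j^2\le b^{-1}\sum_ic_i^2\le1$.

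Take a second, independent set of shifts with the same data, and let $Y'$ be the resulting deviation over the block. Then
\[
0\le E(YY')=\sigma^2\sum_j\bar C_j^2\le2b\sigma^2=o(b^2).
\]
The pairs $(Y,Y')$ of different blocks are i.i.d., and their entries are bounded by $b^2=o(\sqrt n)$.
By Donsker's theorem for triangular arrays, the two partial sum processes, divided by $\sigma\sqrt n$, converge jointly to independent standard Brownian motions on $[0,1]$.

Let $H$ and $H'$ be the events that the respective partial sums exceed $z\sigma\sqrt n$ at the end of some block.
Given $X$, they are independent and have the same probability $\pi(X)$.
The reflection principle gives
\[
E\pi(X)=P(H)\to T(z),\qquad E\pi(X)^2=P(H\cap H')\to T(z)^2 .
\]
Hence $\pi(X)\to T(z)$ in $L^2$.
Freeze the first model at the first block end where its partial sum exceeds $z\sigma\sqrt n$.
Then $\{D>z\sigma\sqrt n\}=H$, which proves (\ref{eq:hide}).

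In these models, a boundary of level $\alpha$ satisfies
\[
\alpha\ge E\bigl(\pi(X)\one\{U_n(X)\le z\sigma\sqrt n\}\bigr)=T(z)\,\rho^{\otimes n}(U_n\le z\sigma\sqrt n)+o(1).
\]
This is Corollary~\ref{col:iid}(a).

For part (b), and again in the next subsection, we use the martingale invariance principle~\cite{DR78}.
Consider martingales that start at $0$, have increments bounded by $1$, and have divergent sums of conditional variances.
Run each one for as long as that sum is at most $v$.
As $v\to\infty$, the maximum divided by $\sqrt v$ converges in law to the maximum of Brownian motion on $[0,1]$.
A martingale $M$ of finite length, with sum of conditional variances $V$, can be brought into this form by appending independent fair signs. Hence
\begin{align}
P\bigl(\textstyle\max_mM_m\ge z\sqrt v\ \text{ and }\ V\le v\bigr)&\le T(z)+o(1),\label{eq:ip1}\\
P\bigl(\textstyle\max_mM_m>z\sqrt v\ \text{ or }\ V\le v\bigr)&\ge T(z)-o(1).\label{eq:ip2}
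\end{align}
The errors are uniform in $M$, because the convergence holds along every sequence of martingales.
By continuity of $T$, we may replace $z$ by $z+o(1)$ on the left.

Let $G^{(n)}:=\{x:\sum_m(x_m-p)^2\le n\sigma^2+n^{2/3}\}$.
Chebyshev's inequality gives $\rho^{\otimes n}(G^{(n)})\to1$.
In any model, $V\le\sum_mE((X_m-p)^2|\mathcal F_{m-1})$.
By the Azuma--Hoeffding inequality, the event that $X\in G^{(n)}$ and $V>n\sigma^2+2n^{2/3}$ has probability at most $\exp(-2n^{1/3})$.
Now (\ref{eq:ip1}) with $v=n\sigma^2+2n^{2/3}$ proves part (b), since $T(z)<\alpha$. \qed

\subsection{Proof of Theorem~\ref{th:sharp}}
\emph{Part (a).}
Choose $\beta'\in(\beta,1)$, $z>0$ with $T(z)<\alpha/\beta'$, and $t'>t$.
Let $n=2N+1$ and $w:=z\sqrt N/2$.
Under $Q$, the first coordinate consists of a flag that equals $1$ with probability $\beta'$, then $N$ fair bits, and then $N$ zeros.
The second coordinate is always zero.
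Put $U:=0$ if the flag is $1$, and $U:=n$ otherwise.

In a model with law $Q$, we have $D^{(2)}=0$, and the last $N$ steps contribute nothing to $D^{(1)}$.
Condition on the flag being $1$, which is an event in $\mathcal F_1$.
The flag contributes at most $0$, and the bits give a martingale with $V\le N/4$.
By (\ref{eq:ip1}), $P(Z>U(X))\le\beta'(T(z)+o(1))$.
So $U$ has level $\alpha$ under $Q$ for large $N$.

Suppose that $Q(G)\ge1-\beta$.
Let $A\subseteq\{0,1\}^N$ consist of the bit strings that, with flag $1$ and zeros elsewhere, give a sequence in $G$.
Then $|A|\ge\kappa2^N$, where $\kappa:=1-\beta/\beta'$.
Consider the model whose flag is surely $1$ and whose bits are uniform on $A$, with the natural filtration.
Let $p_m$ be the conditional expectations of the bits.
The chain rule for relative entropy and Pinsker's inequality give
\[
E\sum_m(p_m-\tfrac12)^2\le\tfrac12\log(1/\kappa).
\]
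Since $V=N/4-\sum_m(p_m-\frac12)^2$, we have $P(V\le N/4-\sqrt N)\to0$ uniformly in $A$.
By (\ref{eq:ip2}), the partial sums of $D^{(1)}$ exceed $w+t$ with probability at least $T(z)-o(1)$.

When they do, freeze the model and finish with zeros.
When they do not, let the second coordinate of the last $N$ steps be i.i.d.\ Bernoulli with mean $t'/N$.
With conditional probability $(1-t'/N)^N\to e^{-t'}$ all these entries vanish, and then $X\in G$ and $D^{(2)}=t'>t$.
The left side of (\ref{eq:sharp}) is therefore at least
\[
T(z)+(1-T(z))e^{-t'}-o(1),
\]
uniformly in $G$.
Taking $\beta'$ close to $\beta$, $T(z)$ close to $\alpha/\beta'$, $t'$ close to $t$, and then $N$ large proves (\ref{eq:sharp}).

For $d=1$, omit the second coordinate and use the boundary $w$ when the flag is $1$.
This gives $\alpha/\beta-\eta$.
The point mass at $(0,\dots,0)$ with $U=0$, tested against Bernoulli variables with mean $t'/n$, gives $e^{-t}-\eta$.

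\emph{Part (b).}
Put $K:=J-3$.
The law $Q$ has $K$ stages.
Stage $k$ consists of $n_k$ fair bits followed by a fair flag, except that all entries after the first flag equal to $1$ are zero.
Let $S_k$ be the set of sequences in the support whose first such flag is in stage $k$.
Then $Q(S_k)=2^{-k}$.
Let $N_k$ be the number of steps before stage $k$.

Define $z<z'$ by $T(z)=\alpha/10$ and $T(z')=\alpha/11$, and put $w_k:=z\sqrt{n_k}/2$.
By (\ref{eq:ip1}) and Theorem~\ref{th:hide}, we can choose $n_1,\dots,n_K$ successively so large that the following hold.
\begin{itemize}
\item[(i)] Every martingale that starts at $0$, has increments bounded by $1$ and has $V\le n_k/4$ reaches $w_k-N_k$ with probability at most $\alpha/8$.
\item[(ii)] There is a model of $n_k$ fair bits in which the conditional probability $\pi_k$ of $H_k:=\{D>z'\sqrt{n_k}/2\}$, given the bits, satisfies $E|\pi_k-\alpha/11|\le\alpha/400$.
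\item[(iii)] $z'\sqrt{n_k}/2-N_k\ge w_k+t$.
\end{itemize}

Let $U$ and $P_*$ satisfy (\ref{eq:post}).
Under $P_*$, stage $k$ is reached on an event in $\mathcal F_{N_k}$ of probability $2^{1-k}$.
On $S_k$, the earlier steps contribute at most $N_k$ to $D$, the flag of stage $k$ contributes at most $0$, and the later steps contribute $0$.
By (\ref{eq:post}) and (i),
\[
\alpha\,Q(S_k\cap\{U\ge w_k\})\le P_*(X\in S_k,\ D\ge w_k)\le2^{-k}\alpha/4 .
\]
Also $Q(G^c)\le2^{1-J}\le2^{-k}/4$.
Hence $A_k:=S_k\cap G\cap\{U<w_k\}$ has $Q(A_k|S_k)\ge1/2$.
We identify $A_k$ with a set of values of the bits of stages $1,\dots,k$.
It contains at least half of all such values.

Now take independent copies of the models in (ii), one for each stage, and run them in turn.
Set the flag of stage $k$ to $1$ if $H_k$ occurs, and output zeros from then on.
Otherwise set it to $0$.
The flags are predictable, so they contribute nothing to $D$.

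Let $I_k$ be the event that none of $H_1,\dots,H_{k-1}$ occurs and that the bits of the first $k$ copies belong to $A_k$.
By (ii), $P(H_i)\le\alpha/10$, so $P(I_k)\ge1/2-K\alpha/10\ge2/5$.
By independence of the copies,
\[
P(I_k\cap H_k)=E(\one_{I_k}\pi_k)\ge\frac25\cdot\frac\alpha{11}-\frac\alpha{400}\ge\frac\alpha{30}.
\]
On $I_k\cap H_k$ we have $X\in G$, and (iii) gives $D>w_k+t>U(X)+t$.
These $K$ events are disjoint, which completes the proof. \qed

\section{Comparison}
Consider Bernoulli variables with a fixed mean $p\in(0,1)$.
With the correct guess, Corollary~1 of~\cite{K20} at level $\alpha$ has the typical boundary
\[
\bigl(\sqrt{2\log(1/\alpha)}+o(1)\bigr)\sqrt{np(1-p)} .
\]
By Corollary~\ref{col:iid}, the best coefficient is $z_\alpha$.
For $\alpha=0.05$ the two coefficients are about $2.45$ and $1.96$, and for $\alpha=10^{-10}$ they are about $6.79$ and $6.47$.
At the latter level, a nonlinear boundary, the use of the whole sequence and the confirmation of the law can together save less than five per cent as $n\to\infty$.

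The closest lower bounds are those of Storopoli~\cite{S26}.
He obtains the coefficient $z_\alpha$ in the Poisson regime, also stops the deviation at its first crossing, and shows that the limiting worst case persists when all one-dimensional marginals are equal.
His boundaries depend only on the count, and his extremal processes change their behaviour visibly after the crossing.
Corollary~\ref{col:iid}(a) fixes the entire joint law and allows every function of the sequence.
Part (b) is a routine use of the invariance principle, included to show that (a) is attained.
The case $A=\{(0,\dots,0)\}$, $U=0$ of Lemma~\ref{lem:exit} is a bound of Freedman~\cite{F73}.
Gaussian-efficient intervals are also known when all conditional expectations equal one unknown constant~\cite{MR26}, a premise that the models of Theorem~\ref{th:hide} do not satisfy.

The inequalities of~\cite{K20,HRMS21} use unconfirmed knowledge through particular exponential supermartingales.
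Theorems~\ref{th:conv} and~\ref{th:lf} apply to any finitely supported law and any Lipschitz function of any number of sums, and they compare the result with all boundaries that use confirmed knowledge.
On the other hand, they do not give a formula for the boundary.

Related ideas appear in other settings.
M\"uller and Norets~\cite{MN16} use a fixed point to find a prior whose credible sets are confidence sets.
Theorem~\ref{th:lf} is of this type, with the additional constraint that the law of the data is prescribed.
The prices enforce this constraint, and Theorem~\ref{th:sharp}(b) shows that the resulting factor $J$ cannot be avoided.
Rakhlin and Sridharan~\cite{RS17} use minimax arguments to relate martingale tail bounds to deterministic regret bounds.
In learning theory, Rubinfeld and Vasilyan~\cite{RV23} replace a distributional assumption by a test that the assumed law passes.
The set $G$ plays the role of such a test.

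\section{Discussion and Conclusion}
When the filtration is arbitrary, confirming a finitely supported law brings only two advantages.
The error probability can be spent on a small part of the data, which accounts for the factor $1/\beta$.
Sequences outside an expected set can be disregarded, which accounts for the term $e^{-t}$.
Theorem~\ref{th:conv} shows that nothing more can be gained, and Theorem~\ref{th:sharp}(a) shows that both gains can occur in full.
In this sense, the usefulness of unconfirmed knowledge that Kato found for biased variables extends to every finitely supported law.

Our premises concern the law of the observed values.
Premises on the filtration itself cannot be removed in general.
For example, the premise that all conditional variances vanish gives $D=0$, yet it is compatible with every law of $X$.

Three questions remain.
The first is whether Theorems~\ref{th:conv} and~\ref{th:lf} hold without finite support.
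Their constants do not depend on the size of the support, but the proofs use finite-dimensional compactness.
The second is the exact price for a single sum, which we have determined only within a factor of two.
The third is whether the sets and boundaries can be computed efficiently for laws with a short description, such as Markov chains.

\begin{thebibliography}{99}
\bibitem{K20} G. Kato, Concentration inequality using unconfirmed knowledge, arXiv:2002.04357 (2020).
\bibitem{CNA21} G. Curr\'as-Lorenzo, \'A. Navarrete, K. Azuma, G. Kato, M. Curty, M. Razavi, Tight finite-key security for twin-field quantum key distribution, npj Quantum Inf. 7 (2021) 22.
\bibitem{MKK25} A. Mizutani, S. Kawakami, G. Kato, Finite-key security analysis of the decoy-state BB84 QKD with passive measurement, arXiv:2511.21253 (2025).
\bibitem{A67} K. Azuma, Weighted sums of certain dependent random variables, T\^ohoku Math. J. 19 (1967) 357--367.
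\bibitem{H63} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.
\bibitem{HRMS21} S. R. Howard, A. Ramdas, J. McAuliffe, J. Sekhon, Time-uniform, nonparametric, nonasymptotic confidence sequences, Ann. Statist. 49 (2021) 1055--1080.
\bibitem{S26} J. Storopoli, Sharp tail bounds for adapted sums in terms of their compensators, arXiv:2612.33035 (2026).
\bibitem{FF56} L. R. Ford, D. R. Fulkerson, Maximal flow through a network, Canad. J. Math. 8 (1956) 399--404.
\bibitem{AD54} K. J. Arrow, G. Debreu, Existence of an equilibrium for a competitive economy, Econometrica 22 (1954) 265--290.
\bibitem{JY90} T. Jeulin, M. Yor, Filtration des ponts browniens et \'equations diff\'erentielles stochastiques lin\'eaires, in: S\'eminaire de Probabilit\'es XXIV, Lecture Notes in Math. 1426, Springer, 1990, pp. 227--265.
\bibitem{DR78} R. Durrett, S. I. Resnick, Functional limit theorems for dependent variables, Ann. Probab. 6 (1978) 829--846.
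\bibitem{F73} D. Freedman, Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product, Ann. Probab. 1 (1973) 910--925.
\bibitem{MR26} D. Martinez-Taboada, A. Ramdas, Gaussian-efficient testing by betting on the mean of bounded data, arXiv:2608.21694 (2026).
\bibitem{MN16} U. K. M\"uller, A. Norets, Coverage inducing priors in nonstandard inference problems, J. Amer. Statist. Assoc. 111 (2016) 1233--1241.
\bibitem{RS17} A. Rakhlin, K. Sridharan, On equivalence of martingale tail bounds and deterministic regret inequalities, in: Proc. Conference on Learning Theory, 2017; arXiv:1510.03925.
\bibitem{RV23} R. Rubinfeld, A. Vasilyan, Testing distributional assumptions of learning algorithms, in: Proc. 55th ACM Symposium on Theory of Computing, 2023.
\end{thebibliography}

\end{document}
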